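# Bernoulli Split-Sample Tests with Many Draws and the Two-Standard-Error Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what the Bernoulli split-sample predictability test of Pitarakis (2025) becomes when more and more splits are aggregated. The number of splits $M$ diverges at most polynomially in the sample size $n$, and the success probability $p_0$ may approach or equal $1/2$. We assume stationary ergodic squared errors, mild conditions on the residuals, and a Wald statistic that is bounded in probability under the null. For errors with six moments, the normal null limit holds if $\sqrt M=o(1+n(1-2p_0)^2)$, and otherwise the worst-case asymptotic size is one. For fixed $p_0\neq1/2$ the sharp range is therefore $M=o(n^2)$. Within it the detection rate can come arbitrarily close to the least squares rate but cannot reach it. At $p_0=1/2$ the test of a single restriction is asymptotically the rule $|t|>2$ with White's standard error, at every nominal level, provided that $t$ has a continuous limit law. For errors with only $4+2\kappa$ moments, $0<\kappa<1$, and fixed $p_0\ne1/2$, the sharp growth exponent for $M$ is $6\kappa/(2+\kappa)$, so that $M=o(n)$ is not always sufficient.

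## 1. Introduction

Tests of predictability are difficult to calibrate when predictors are persistent and errors are serially dependent, because the null distribution of the Wald statistic then involves nuisance parameters. Pitarakis (2025) removes these parameters through an external randomization. A Bernoulli sequence with success probability $p_0\ne1/2$ splits the restricted squared residuals into two groups, and the resulting studentized statistic has a $\chi^2(1)$ limit. To gain power, the statistic is recomputed on $M$ independent sequences, summed and standardized. Bernoulli sequences are cheap, so a user who wants more power, or an answer that does not depend on the seed, will be inclined to draw a great many. Which test does this user end up with?

The existing theory does not say. It keeps $p_0$ away from $1/2$ and requires $M=o(n)$. We cover every $p_0$ bounded away from zero and one, and every polynomial growth rate of $M$. For errors with six moments, under the residual conditions of Section 3 and with a Wald statistic that is bounded in probability, there are three regimes. They are separated by the order of $\sqrt M/(1+n(1-2p_0)^2)$. When this ratio vanishes, the test has its nominal size and its decision is asymptotically independent of the data. When it stays of order one, the statistic acquires a random drift that we compute explicitly. When it diverges, the test becomes a deterministic rule that ignores the nominal level, provided that the drift does not concentrate at zero.

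If $p_0\to1/2$ in the last regime, this rule is a familiar one. For a single restriction it rejects when the estimate lies more than two heteroskedasticity-robust standard errors from zero. The number two comes from the algebra of squared residuals and has no connection with the critical value chosen by the user.

The same analysis changes the known power and size properties of the test. The factor $n^{1/4}$ by which the local alternatives of Pitarakis (2025) exceed the least squares rate can be replaced by any slower diverging factor, at no cost in asymptotic size. It cannot be removed. In the other direction, the normal limit stated in Proposition 2 of that paper can fail under its own assumptions when the errors have heavy tails, and we find the growth exponent of $M$ at which failure begins.

Splitting a sample to avoid a degenerate comparison of fits goes back at least to Yatchew (1992) and Whang and Andrews (1993). Schennach and Wilhelm (2017) give unequal weights to two halves of the sample for the same purpose. The aggregation of many random splits is studied by Guo and Shah (2023), who recalibrate the aggregate by subsampling, and by Ritzwoller and Romano (2023), who choose the number of splits to make it reproducible. These papers do not identify the limiting rule in our setting, where the conditional mean of a single split is free of the data to first order. Our conclusion is similar in spirit to that of Hansen and Timmermann (2015), who reduce out-of-sample forecast comparisons to Wald statistics.

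Our main tool is an expansion of the mean of a squared studentized sum under sampling without replacement. For independent observations, the role of squared skewness in this mean is classical (Hall (1992); see also Jonsson (2010)). The version needed here allows for a location shift, for heavy tails, and for a randomization whose variance may vanish. Its proof uses transpositions in the manner of Bolthausen (1984) and Stein (1986).

Section 2 defines the statistics and Section 3 derives the three regimes. Section 4 treats local power and Section 5 heavy tails. Section 6 relates the theory to the published simulations, and Section 7 concludes. All proofs are in the appendix.

## 2. Regression Model and Test Statistics

### 2.1. Regression Model

Consider
$$y_t=\beta_0+\boldsymbol\beta^\top\boldsymbol x_{t-1}+u_t,\qquad t=1,\dots,n,\tag{1}$$
and the hypothesis $H_0\colon R\boldsymbol\beta=0$, where $R$ has full row rank $r$. Let $\hat u_{0t}$ and $\hat u_{1t}$ be the restricted and unrestricted least squares residuals, and let $\hat\sigma_i^2=n^{-1}\sum\hat u_{it}^2$. With $f_t=\hat u_{0t}-\hat u_{1t}$ and $\tilde u_t=(\hat u_{0t}+\hat u_{1t})/2$, define
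$$W_n=\frac{n(\hat\sigma_0^2-\hat\sigma_1^2)}{\hat\sigma_1^2}=\frac{\sum f_t^2}{\hat\sigma_1^2},\qquad H_n=\frac{(\sum f_t^2)^2}{\sum f_t^2\tilde u_t^2}.\tag{2}$$
The first statistic is the classical Wald statistic. When $r=1$, the second is the squared robust $t$-ratio of White (1980), computed with $\tilde u_t$ in place of $\hat u_{1t}$.

### 2.2. Test Statistics

Given an i.i.d. Bernoulli($p_0$) sequence $\{b_t\}$ with sample mean $\bar b$, Pitarakis (2025) sets
$$w_t=\frac12\left(\frac{b_t}{\bar b}+\frac{1-b_t}{1-\bar b}\right),\qquad d_t=w_t(\hat u_{0t}^2-\hat\sigma_1^2)-(\hat u_{1t}^2-\hat\sigma_1^2),\qquad \mathcal S_n=\frac{n\bar d^{\,2}}{s_d^2},\tag{3}$$
where $\bar d=n^{-1}\sum d_t$ and $s_d^2=n^{-1}\sum(d_t-\bar d)^2$. We put $\mathcal S_n=0$ when it is undefined. From $M$ independent sequences one obtains $\mathcal S_{n,1},\dots,\mathcal S_{n,M}$ and
$$\mathcal Q_M=\frac{\sum_{j=1}^M\mathcal S_{n,j}-M}{\sqrt{2M}}.\tag{4}$$

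Write $P_b$ and $E_b$ for probability and expectation given the data. For a fixed critical value $z$, the object we study is the conditional rejection probability
$$\pi_n(z)=P_b(\mathcal Q_M>z).$$
The tuning parameters enter through
$$\theta(p)=\frac{(1-2p)^2}{4p(1-p)},\qquad\theta=\theta(p_0),\qquad\lambda_n=\frac{\sqrt{M/2}}{1+n\theta}.\tag{5}$$

**Remark 1.** A draw with $\bar b=1/2$ shows where the number two comes from. For such a draw $w_t=1$ and $d_t=2f_t\tilde u_t$, so that $(\sum d_t)^2/\sum d_t^2=H_n/4$. Statistic (4) compares each draw with one, and hence compares $H_n$ with four. This is only a motivation, since even at $p_0=1/2$ a typical draw carries noise of the same order as $H_n$.

## 3. Null Asymptotics

**Assumptions A.** **(A1)** *The $M$ Bernoulli sequences are independent of each other and of the data. The nonrandom probability $p_0\in[\epsilon,1-\epsilon]$, with $\epsilon>0$ fixed, may depend on $n$ and may equal $1/2$. Also $M=M_n\to\infty$ and $\log M=O(\log n)$.* **(A2)** *The sequence $\eta_t=u_t^2-\sigma_u^2$ is strictly stationary and ergodic, with mean zero, variance $\sigma_\eta^2>0$, and $E|\eta_t|^{2+\kappa}<\infty$ for some $\kappa>0$.*

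**Assumptions R.** **(R1)** *$\max_t(|\hat u_{0t}-u_t|+|\hat u_{1t}-u_t|)=o_p(1)$.* **(R2)** *$P(W_n>0)\to1$, and both $H_n/W_n$ and $W_n/H_n$ are $O_p(1)$.*

Assumption A2 is that of Pitarakis (2025), and $\kappa=1$ corresponds to six moments of $u_t$. Assumptions R do not specify the persistence of the predictors and do not require $H_0$ to hold. They follow from the next condition, which adds negligibility and nondegeneracy requirements to Assumptions B of that paper.

**Condition P.** *There are nonsingular diagonal matrices $\boldsymbol K_n$ such that $\boldsymbol x_{n,t}=(n^{-1/2},\boldsymbol x_{t-1}^\top\boldsymbol K_n^{-1})^\top$ satisfies $\sum\boldsymbol x_{n,t}u_t=O_p(1)$ and $\max_t\|\boldsymbol x_{n,t}\|=o_p(1)$. The matrices $\sum\boldsymbol x_{n,t}\boldsymbol x_{n,t}^\top$ and $\sum\boldsymbol x_{n,t}\boldsymbol x_{n,t}^\top u_t^2$ and their inverses are $O_p(1)$, and $P(R\hat{\boldsymbol\beta}=0)\to0$.*

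Under $H_0$, A2 and Condition P imply Assumptions R and $W_n=O_p(1)$ (Lemma 3 in the appendix).

Let $\varrho=\sigma_u^2/\sigma_\eta$ and $\mathsf{Sk}=E[\eta_t^3]/\sigma_\eta^3$. The data affect $\mathcal Q_M$ through
$$\Delta_n=\varrho^2W_n^2\left(1-\frac4{H_n}\right)-4\theta\varrho\,\mathsf{Sk}\,W_n+4\theta+8\theta^2\,\mathsf{Sk}^2.\tag{6}$$

**Proposition 1.** *Suppose that Assumptions A and R hold with $\kappa\ge1$, that $n\theta\to\infty$, and that $W_n^2=o_p(n\theta)$. Then*
$$\mathcal Q_M=\mathcal Z_n+\lambda_n\{\Delta_n+o_p(1+W_n^2)\},\tag{7}$$
*where the remainder depends on the data alone and*
$$\sup_z|P_b(\mathcal Z_n\le z)-\Phi(z)|\xrightarrow{p}0.\tag{8}$$

The remainder in (7) lies inside the braces, so the expansion remains informative when $\lambda_n$ diverges.

**Proposition 2.** *Suppose that Assumptions A and R hold with $\kappa\ge1$ and that $W_n=O_p(1)$. Fix any $z$.*

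**(a)** *If $\lambda_n\to0$, then $\pi_n(z)\xrightarrow{p}1-\Phi(z)$. In particular $\mathcal Q_M\xrightarrow{d}\mathcal N(0,1)$.*

**(b)** *If $\lambda_n\to\lambda\in(0,\infty)$, then $\pi_n(z)-\Phi(\lambda\Delta_n-z)\xrightarrow{p}0$.*

**(c)** *If $\lambda_n\to\infty$, and $1/W_n$ and $1/\Delta_n$ are $O_p(1)$, then $\pi_n(z)-\mathbf 1\{\Delta_n>0\}\xrightarrow{p}0$.*

For fixed $p_0\ne1/2$, part (a) permits $M=o(n^2)$. It also shows how close $p_0$ may be to $1/2$: the distance must be of larger order than $M^{1/4}n^{-1/2}$. In regime (a), two researchers who analyze the same data with independent seeds reach asymptotically independent decisions. In regime (c) they agree with probability tending to one.

The condition in part (a) cannot be weakened.

**Proposition 3.** *Suppose that A1 holds and $\limsup\lambda_n>0$. Let $P_\phi$ be the null model in which $u_t$ and a scalar predictor are independent, centered, stationary Gaussian AR(1) processes with common coefficient $\phi\in[0,1)$. Then $\mathcal Q_M$ does not converge to $\mathcal N(0,1)$ even under $P_0$, and for every $z$*
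$$\sup_{0\le\phi<1}\ \limsup_{n\to\infty}P_\phi(\mathcal Q_M>z)=1.$$

We next turn to the value $p_0=1/2$, which the existing theory excludes.

**Proposition 4.** *Suppose that Assumptions A and R hold and that $H_n$ converges in distribution to a limit with no atom at $0$ or $4$. Suppose also that either (i) $p_0=1/2+O(n^{-1/2})$, or (ii) $p_0\to1/2$, $\lambda_n\to\infty$ and $\kappa\ge1$. Then for every $z$*
$$\pi_n(z)-\mathbf 1\{H_n>4\}\xrightarrow{p}0.\tag{9}$$
*When $r=1$, the event $\{H_n>4\}$ may be replaced by $\{|t_n|>2\}$, where $t_n$ is White's $t$-ratio.*

In case (i), $M$ may diverge arbitrarily slowly. The threshold in (9) depends neither on $z$ nor on $r$. If $H_n\xrightarrow{d}\chi^2(r)$, the limiting size is $4.6\%$ for $r=1$, $13.5\%$ for $r=2$ and $26.1\%$ for $r=3$. With persistent predictors or serially correlated errors, the test inherits the distortions of White's $t$-ratio.

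**Remark 2.** For fixed $p_0\ne1/2$ the limiting rule need not be monotone in $W_n$. Suppose that $u_t$ is centered Gaussian, $W_n=O_p(1)$ and $H_n/W_n\xrightarrow{p}1$. Then $\varrho^2=1/2$ and $\mathsf{Sk}=\sqrt8$, so that
$$\Delta_n=\tfrac12W_n^2-(2+8\theta)W_n+4\theta+64\theta^2+o_p(1).\tag{10}$$
The roots of this quadratic are $2+8\theta\pm2\sqrt{(1+8\theta)(1-2\theta)}$. At the recommended value $p_0=0.4$, the test in regime (c) rejects when $W_n>4.54$ and also when $W_n<0.12$. Its size is then about $31\%$ if $W_n\xrightarrow{d}\chi^2(1)$. If $|1-2p_0|>1/\sqrt3$, the quadratic has no real root and the test rejects with probability tending to one.

**Remark 3.** The polynomial bound on $M$ serves only to exclude very rare draws with $s_d$ near zero. It can be dropped if each $\mathcal S_{n,j}$ is capped at $n$. Propositions 2(c) and 4 then also describe the fully averaged test, which rejects when $E_b\min(\mathcal S_n,n)>1$.

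## 4. Local Power

By Proposition 3, robustness to serial dependence requires $\lambda_n\to0$. In that regime the test responds to the data only when $W_n$ is of order $\lambda_n^{-1/2}$ or larger.

**Proposition 5.** *Suppose that Assumptions A and R hold with $\kappa\ge1$ and that $\lambda_n\to0$. Fix any $z$.*

**(a)** *If $\lambda_nW_n^2=O_p(1)$, then $\pi_n(z)-\Phi(\varrho^2\lambda_nW_n^2-z)\xrightarrow{p}0$.*

**(b)** *If $\lambda_nW_n^2\xrightarrow{p}\infty$, then $\pi_n(z)\xrightarrow{p}1$.*

Consider the global null $\boldsymbol\beta=\boldsymbol 0$ and the alternatives
$$\boldsymbol\beta_n=\ell_n\boldsymbol K_n^{-1}\boldsymbol\delta,\qquad\boldsymbol\delta\ne\boldsymbol 0,\quad\ell_n\ge1,\quad\ell_n\max_t\|\boldsymbol x_{n,t}\|=o_p(1).\tag{11}$$
The least squares rate corresponds to $\ell_n=1$. Put $\boldsymbol\Sigma_n=\boldsymbol K_n^{-1}\sum(\boldsymbol x_{t-1}-\bar{\boldsymbol x})(\boldsymbol x_{t-1}-\bar{\boldsymbol x})^\top\boldsymbol K_n^{-1}$.

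**Corollary 1.** *Suppose that Assumptions A with $\kappa\ge1$, Condition P and (11) hold. If $\lambda_n\to0$ and $\lambda_n\ell_n^4\to L\in[0,\infty]$, then*
$$\pi_n(z)-\Phi\left(L\,\frac{(\boldsymbol\delta^\top\boldsymbol\Sigma_n\boldsymbol\delta)^2}{\sigma_\eta^2}-z\right)\xrightarrow{p}0.\tag{12}$$

For fixed $p_0\ne1/2$ the detection boundary is thus $\ell_n\asymp n^{1/4}M^{-1/8}$. Any diverging $\ell_n=o(n^{1/4})$ is attained, with correct asymptotic size, by taking $M\asymp n^2/\ell_n^8$. At $\ell_n=1$, on the other hand, power equals size. Together with Proposition 3, this shows that no choice of $(p_0,M)$ allowed by A1 combines robustness with power at the least squares rate.

**Remark 4.** The alternatives of Pitarakis (2025) have $\ell_n=n^{1/4}$. They satisfy (11) when, for instance, the predictors are stationary with four moments. Here $L=\infty$, so $\mathcal Q_M$ diverges and does not have the finite limit stated in Proposition 3(b) of that paper. The test is more powerful than that statement indicates.

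Proposition 5 also determines the size when $W_n$ diverges under the null. This can happen for mildly integrated predictors with serially correlated endogenous errors, because of the least squares bias described by Magdalinos and Phillips (2009).

**Corollary 2.** *Let $\beta=0$ and $u_t=v_t+\psi v_{t-1}$, where $\psi\ne0$ and $v_t$ is i.i.d. $\mathcal N(0,1)$. For each large $n$, let $x_t=(1-cn^{-\alpha})x_{t-1}+v_t$ be stationary, with $c>0$ and $0<\alpha<1$. Fix $p_0\ne1/2$ and let $M=[n^\zeta]$ with $0<\zeta<2$. Then $P(\mathcal Q_M>z)$ tends to $1-\Phi(z)$ if $\alpha>\frac12+\frac\zeta4$, and to one if $\alpha<\frac12+\frac\zeta4$.*

Least squares is consistent in this example for every $\alpha>0$, although Assumption B1 of Pitarakis (2025) fails. Consistency alone therefore does not protect the size of the test. With $M=[n^{1/2}]$ the threshold is $\alpha=5/8$.

## 5. How Many Draws Do Heavy Tails Permit?

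The drift (6) involves the third moment of $\eta_t$, which A2 does not guarantee. Without it, the largest squared errors can produce a drift well before $M$ reaches order $n^2$.

**Proposition 6.** *Fix $p_0\ne1/2$ and $\kappa\in(0,1)$, and let $\zeta_\kappa=6\kappa/(2+\kappa)$.*

**(a)** *Under Assumptions A and R, if $W_n=O_p(1)$ and $M=O(n^{\zeta_\kappa})$, then $\mathcal Q_M\xrightarrow{d}\mathcal N(0,1)$.*

**(b)** *For each $\zeta>\zeta_\kappa$ there is a null model in which $\mathcal Q_M\xrightarrow{p}\infty$ for $M=[n^\zeta]$. The model has i.i.d. symmetric errors satisfying A2 with this $\kappa$, and an independent i.i.d. Gaussian predictor.*

The sharp growth exponent under A2 is therefore $\min\{2,\,6\kappa/(2+\kappa)\}$. It is below one when $\kappa<2/5$. The models in part (b) satisfy Assumptions A and B of Pitarakis (2025), so they are counterexamples to Proposition 2 of that paper. Part (a) restores its conclusion for $\kappa\ge2/5$ under our residual conditions.

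**Remark 5.** The sensitivity to heavy tails comes from the skewness of the weights and can be removed. For even $n$ and fixed $\theta>0$, give the weight $1+\sqrt\theta$ to a randomly chosen half of the sample and $1-\sqrt\theta$ to the other half. This is a randomized form of the weighting in Schennach and Wilhelm (2017). With these weights, Proposition 1 holds for every $\kappa>0$ with $\mathsf{Sk}$ replaced by zero. When $W_n=O_p(1)$, the normal limit then holds for all $M=o(n^2)$.

## 6. Finite Sample Implications

We report no new simulations. Table 1 takes twelve null rejection frequencies from Table 4 of Pitarakis (2025) and adds the index (5). The design is DGP2-(c)-(i), which has three nearly integrated predictors, with $M=[(n/p_0)^{1/2}]$ and a nominal level of 10%.

**Table 1.** Published rejection frequencies, with $\lambda_n$ in parentheses.

| $n$ | $p_0=0.30$ | $p_0=0.40$ | $p_0=0.42$ |
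|---|---|---|---|
| 250 | 0.129 (0.077) | 0.269 (0.310) | 0.297 (0.458) |
| 500 | 0.119 (0.046) | 0.243 (0.192) | 0.285 (0.292) |
| 1000 | 0.109 (0.028) | 0.206 (0.117) | 0.251 (0.180) |
| 2000 | 0.097 (0.017) | 0.165 (0.070) | 0.212 (0.110) |

The distortion broadly rises with $\lambda_n$. Moving from $p_0=0.40$ to $p_0=0.42$ while doubling $n$ leaves the index almost unchanged, and it leaves the rejection frequency almost unchanged too.

These values of $\lambda_n$ are not negligible. At $n=500$ and $p_0=0.4$, formula (10) gives a drift $\lambda_n\Delta_n\approx2.6$ when $W_n=8$. This suggests that, with these tuning choices, Proposition 2(b) is a better guide than the standard normal approximation.

## 7. Conclusions

Under our moment and residual conditions, and for a Wald statistic bounded in probability, the index $\lambda_n$ decides what the aggregated Bernoulli test does. While the index vanishes, the test is robust because the randomization dominates the data, and additional draws bring its detection rate arbitrarily close to that of least squares. Once the draws average the randomization away, the robustness is lost. What remains is an explicit function of the classical and robust Wald statistics. For a single restriction and $p_0\to1/2$, it is the two-standard-error rule.

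## Appendix: Proofs

The letter $C$ denotes a constant that may change from line to line. Products and powers of vectors in $\mathbb R^n$ are taken coordinatewise. For such vectors $c$ and $c'$ we write
$$[c,c']=\sum_{s\ne t}c_sc'_t,\qquad\|c\|_*=\Big|\sum_tc_t\Big|+\|c\|,$$
so that $|[c,c']|\le\|c\|_*\|c'\|_*$.

Let $I=[\epsilon/2,1-\epsilon/2]$. Conditionally on $\bar b=q\in I$, put
$$a_t=\frac{b_t-q}{\sqrt{q(1-q)}},\qquad\gamma=\frac{1-2q}{\sqrt{q(1-q)}}.$$
Then $(a_t)$ is a uniform random permutation of a vector with bounded entries, and
$$\sum a_t=0,\qquad a_t^2=1+\gamma a_t,\qquad w_t-1=\gamma a_t/2,\qquad\gamma^2=4\theta(q).\tag{13}$$

**Lemma 1.** *Fix $C_0>0$, $c_0\in(0,1/2]$ and a sequence $\varepsilon_n\to0$, and let $\nu=n^{-c_0}$. Let $\xi,h\in\mathbb R^n$ be nonrandom, put $m=\sum h_t$, and suppose that*
$$\|\xi\|^2+\|h\|^2=1,\qquad\max_t|\xi_t|\le\nu,\qquad\Big|\sum\xi_t\Big|\le C_0|m|,\qquad m^2\le n\varepsilon_n.$$
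*Let $S$ be the statistic $n\bar d^{\,2}/s_d^2$ formed from $d_t=a_t\xi_t+h_t$. Define*
$$X=\sum a_t\xi_t,\qquad Y=\sum d_t^2-1,\qquad\mathcal G=\{|X|\le\log n,\ |Y|\le1/2\},\qquad S^*=S\mathbf 1_{\mathcal G},$$
$$\Gamma=|\gamma|\sum|\xi_t|^3,\qquad B=m^2+\|h\|^2+\Gamma^2+1/n.$$
*The following hold as $n\to\infty$, with (i) and (iii) uniform in $q\in I$, $\xi$ and $h$.*

*(i) For every $j\ge1$, $P(\mathcal G^c)=O(n^{-j})$ and $E[(S^*)^j]=O(1+m^{2j})$.*

*(ii) Along any sequence with $m^2+\|h\|^2\to0$, all moments of $S^*$ converge to those of $\chi^2(1)$.*

*(iii)* $E[S^*]=1+4/n+[h,h]-2\gamma[\xi^3,h]+2\gamma^2[\xi^3,\xi^3]+o(B)$.

PROOF. *Step 1: linear forms.* The coordinates of a random permutation are negatively associated (Joag-Dev and Proschan (1983)). Hence $E\prod e^{c_ta_t}\le\prod Ee^{c_ta_t}\le e^{C\|c\|^2}$ when all $c_t$ have the same sign, the last step being Hoeffding's lemma. For general $c$, split it into its positive and negative parts and apply the Cauchy–Schwarz inequality. This gives
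$$P\Big(\Big|\sum c_ta_t\Big|>x\|c\|\Big)\le2e^{-x^2/C},\qquad E\Big|\sum c_ta_t\Big|^j\le C_j\|c\|^j.\tag{14}$$

By (13), $Y=\sum a_tk_t$ with $k_t=\gamma\xi_t^2+2\xi_th_t-k_0$, where the constant $k_0=O(1/n)$ is chosen so that $\sum_{t=1}^n k_t=0$. Using $\sum|\xi_t|\le\sqrt n$, $\sum\xi_t^2|h_t|\le\nu\|h\|$ and $n^{-1/2}\le\min(\nu,\sqrt B)$, we obtain
$$\sum|k_t|\le C,\qquad\|k\|\le C\nu,\qquad\|k\|^2\le C\nu\sqrt B,\qquad\sum|\xi_tk_t|\le C\sqrt B.\tag{15}$$
Since $\xi k-\gamma\xi^3=2\xi^2h-k_0\xi$, we also have
$$\|h\|_*+\|\gamma\xi^3\|_*\le C\sqrt B,\qquad\|\xi k-\gamma\xi^3\|_*\le C\nu\sqrt B.\tag{16}$$

*Step 2: parts (i) and (ii).* The bound on $P(\mathcal G^c)$ follows from (14) and (15). Let $T=(X+m)^2/(1+Y)$, so that
$$S=T+\frac{T^2}{n-T}.$$
On $\mathcal G$ we have $T\le4(X^2+m^2)=o(n)$. With (14), this proves the moment bound in (i).

Suppose that $m^2+\|h\|^2\to0$. Then $Y\xrightarrow{p}0$, $\sum(\xi_t-\bar\xi)^2\to1$ and $\max_t|\xi_t-\bar\xi|\to0$. For a sampling fraction bounded away from zero and one, the last two conditions imply $X\xrightarrow{d}\mathcal N(0,1)$, by the central limit theorem for simple random sampling (Hájek (1960)). The moment bounds give uniform integrability. This proves (ii), and the same statement for $T\mathbf 1_{\mathcal G}$.

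We also have
$$E[(S-T)\mathbf 1_{\mathcal G}]=3/n+o(B).\tag{17}$$
It suffices to check this along subsequences on which $m^2+\|h\|^2$ either tends to zero or is bounded away from zero. In the first case $E[T^2\mathbf 1_{\mathcal G}]\to3$. In the second case $1+m^2=O(B)$, and both the left side and $3/n$ are $O((1+m^4)/n)=o(1+m^2)$.

*Step 3: decomposition.* Choose a smooth compactly supported function $\varphi$ with $\varphi(y)=1/(1+y)$ for $|y|\le1/2$. We have
$$(X+m)^2-(1+Y)=[d,d]=U+2\Lambda+[h,h],$$
where $U=[a\xi,a\xi]$ and $\Lambda=\sum a_t\xi_t(m-h_t)$. These variables are bounded by a power of $n$, so (i) gives
$$E[T\mathbf 1_{\mathcal G}]=1+E\big[(U+2\Lambda+[h,h])\varphi(Y)\big]+O(n^{-2}).\tag{18}$$

Now $|\varphi(y)-1+y|\le Cy^2$ for all $y$. Thus $E\varphi(Y)=1+O(\nu^2)$, and the term $[h,h]$ contributes $[h,h]+O(\nu B)$. Since $Ea_t^2=1$, $Ea_sa_t=-1/(n-1)$ for $s\ne t$, and $\sum k_t=0$, we have $E[\Lambda Y]=\frac n{n-1}[\xi k,h]$. By (14) and (15),
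$$E[|\Lambda|Y^2]\le C(|m|+\|h\|)\|k\|^2\le C\nu B.$$
Using (16), we conclude that
$$E[\Lambda\varphi(Y)]=-\gamma[\xi^3,h]+O(\nu B).\tag{19}$$

*Step 4: the quadratic term.* For $s\ne t$, let Av denote the average over the $(n-2)(n-3)$ ordered pairs $i\ne j$ outside $\{s,t\}$. Put $D_{st}=\mathrm{Av}\,(a_s-a_i)(a_t-a_j)$. Since $\sum a_i=0$ and $\sum a_i^2=n$,
$$(n-2)(n-3)D_{st}=(n-1)(n-2)a_sa_t+(n-1)(a_s^2+a_t^2)-n.$$
Substituting $a_t^2=1+\gamma a_t$ gives
$$a_sa_t=\frac{n-3}{n-1}D_{st}-\frac{\gamma(a_s+a_t)}{n-2}-\frac1{n-1},$$
and therefore
$$U=\frac{n-3}{n-1}\sum_{s\ne t}\xi_s\xi_tD_{st}-\frac{2\gamma}{n-2}[a\xi,\xi]-\frac{[\xi,\xi]}{n-1}.\tag{20}$$
By (14), the second term has expected absolute value at most $C(|m|+\nu)/n=O(\nu B)$. The third term is nonrandom, and $-[\xi,\xi]/(n-1)=1/n+O(B/n)$.

For the first term, fix distinct $s,t,i,j$ and put
$$\delta_1=(a_s-a_i)(k_s-k_i),\qquad\delta_2=(a_t-a_j)(k_t-k_j).$$
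Exchanging $a_s$ and $a_i$ preserves the law of $a$, reverses the sign of $a_s-a_i$, and changes $Y$ to $Y-\delta_1$. Exchanging $a_t$ and $a_j$ acts in the same way with $\delta_2$. Hence
$$E[(a_s-a_i)(a_t-a_j)\varphi(Y)]=\tfrac14E[(a_s-a_i)(a_t-a_j)F],$$
where
$$F=\varphi(Y)-\varphi(Y-\delta_1)-\varphi(Y-\delta_2)+\varphi(Y-\delta_1-\delta_2).$$

The second difference $F$ is $\delta_1\delta_2$ times an average of $\varphi''$ over points within $C\nu$ of $Y$. Since $\varphi''(0)=2$, it equals $\delta_1\delta_2\{2+O(|Y|+\nu)\}$. Moreover $E|Y|\le C\nu$, and
$$E[(a_s-a_i)^2(a_t-a_j)^2]=\frac{P(b_s\ne b_i,\ b_t\ne b_j)}{q^2(1-q)^2}=4+O(1/n).$$
Thus, uniformly in the four indices,
$$E[(a_s-a_i)(a_t-a_j)\varphi(Y)]=(k_s-k_i)(k_t-k_j)\{2+O(\nu)\}.\tag{21}$$

Average (21) over $(i,j)$, multiply by $\xi_s\xi_t$, and sum over $s\ne t$. By (15), the $O(\nu)$ part contributes at most
$$C\nu\Big\{\sum_s|\xi_s|(|k_s|+1/n)\Big\}^2=O(\nu B).$$
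For the main part, $\sum k_t=0$ gives
$$\mathrm{Av}\,(k_s-k_i)(k_t-k_j)=k_sk_t+\frac{(k_s+k_t)^2}{n-2}+\frac{(k_s+k_t)^2+k_s^2+k_t^2-\|k\|^2}{(n-2)(n-3)}.$$
The last two terms are $O\{\nu(|k_s|+|k_t|)/n+\nu^2/n^2\}$. After weighting and summing, they contribute $O(\nu\sqrt{B/n}+\nu^2/n)=O(\nu B)$. From (20) and (16) we obtain
$$E[U\varphi(Y)]=\frac1n+2[\xi k,\xi k]+O(\nu B)=\frac1n+2\gamma^2[\xi^3,\xi^3]+O(\nu B).\tag{22}$$
Combining (17), (18), (19) and (22) proves (iii). ∎

**Application to the residuals.** Suppose that Assumptions A and R hold. Put $\hat\sigma_\eta^2=n^{-1}\sum(\hat u_{0t}^2-\hat\sigma_1^2)^2$ and
$$e_t=\frac{\hat u_{0t}^2-\hat\sigma_1^2}{\hat\sigma_\eta},\qquad g_t=\frac{\hat u_{0t}^2-\hat u_{1t}^2}{\hat\sigma_\eta},\qquad\omega=\sum e_t=\sum g_t.$$
By R1 and the ergodic theorem, $\hat\sigma_1^2\xrightarrow{p}\sigma_u^2$ and, uniformly in $t$,
$$|\hat\sigma_\eta e_t-\eta_t|\le o_p(1)(1+|\eta_t|).\tag{23}$$
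By A2, $\max_t|\eta_t|=o_p(n^{1/(2+\kappa)})$. It follows that
$$\hat\sigma_\eta\xrightarrow{p}\sigma_\eta,\qquad\max_t|e_t|=o_p(n^{1/(2+\kappa)}),\qquad n^{-1}\sum|e_t|^{2+\kappa}=O_p(1).\tag{24}$$
Since $\hat\sigma_\eta g_t=2f_t\tilde u_t$, definition (2) and R2 give
$$\omega=\varrho W_n(1+o_p(1)),\qquad\|g\|^2=4\omega^2/H_n=O_p(W_n).\tag{25}$$
Also $W_n=o_p(n)$ by R1, and so $H_n=o_p(n)$ by R2.

Given $\bar b=q\in I$, (13) shows that $d_t/\hat\sigma_\eta=\gamma a_te_t/2+g_t$. The statistic $\mathcal S_n$ is scale invariant, so it equals the statistic $S$ of Lemma 1 with
$$V_q=n\theta(q)+\|g\|^2,\qquad\xi=\frac{\gamma e}{2\sqrt{V_q}},\qquad h=\frac g{\sqrt{V_q}},\qquad m^2=\frac{\omega^2}{V_q}\le\frac{H_n}4.\tag{26}$$
Here $|\xi_t|\le|e_t|/\sqrt n$ and $\sum\xi_t=\gamma m/2$. Take $c_0=\frac12-\frac1{2+\kappa}$ and let $\varepsilon_n\to0$ slowly enough. With probability tending to one, the data then satisfy the hypotheses of Lemma 1 for all $q\in I$ at once.

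Set $S^*=0$ when $\bar b\notin I$, an event of exponentially small probability. By Lemma 1(i) and the polynomial bound on $M$, all $M$ statistics coincide with their truncated versions with probability tending to one. We may therefore compute $\mathcal Q_M$ from $M$ conditionally i.i.d. copies of $S^*$. Write
$$N=n\theta,\qquad\mu_n=E_b[S^*]-1,\qquad A_n=n^{-1}\sum|e_t|^3.$$

**Lemma 2.** *Suppose that Assumptions A and R hold, with any $\kappa>0$.*

*(a) If $N\to\infty$ and $W_n^2=o_p(N)$, then $\mathcal Z_n=\mathcal Q_M-\sqrt{M/2}\,\mu_n$ satisfies (8), and*
$$N\mu_n=\omega^2-\|g\|^2+4\theta-\frac{4\theta}n[e^3,g]+\frac{8\theta^2}{n^2}[e^3,e^3]+o_p(1+W_n^2+A_n^2).\tag{27}$$

*(b) If $N=O(1)$, and $H_n$, $1/H_n$ and $1/(H_n-4)$ are $O_p(1)$, then (9) holds.*

PROOF. (a) Let $\mathcal E=\{|\bar b-p_0|\le N^{1/4}n^{-1/2}\}$. Hoeffding's inequality gives $P_b(\mathcal E^c)\le2e^{-2\sqrt N}$. By Lemma 1(i), (26) and $H_n=o_p(\sqrt N)$, the event $\mathcal E^c$ contributes $o_p(1/N)$ to every fixed moment of $S^*$.

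Since $|1-2p_0|\asymp\sqrt{N/n}$, we have $\theta(q)/\theta\to1$ and $V_q/N\xrightarrow{p}1$ uniformly on $\mathcal E$. In particular, $m^2+\|h\|^2=o_p(1)$ there. By Lemma 1(ii), the conditional variance of $S^*$ tends to $2$ in probability, and its conditional third moment is $O_p(1)$. The Berry–Esseen theorem, applied given the data, yields (8).

From (26), $\gamma\xi^3=2\theta(q)^2e^3/V_q^{3/2}$. The three sums in Lemma 1(iii) are therefore
$$\frac{\omega^2-\|g\|^2}{V_q},\qquad-\frac{4\theta(q)^2}{V_q^2}[e^3,g],\qquad\frac{8\theta(q)^4}{V_q^3}[e^3,e^3].$$
Each is $O(B)$ by (16), and $NB=O_p(1+W_n^2+A_n^2)$ uniformly on $\mathcal E$. Replacing $\theta(q)$ by $\theta$ and $V_q$ by $N$, and averaging over $q$, gives (27).

(b) In this case $B=O_p(1)$ and $\Gamma\le C\nu$, uniformly in $q\in I$. Lemma 1(iii) and (25) give
$$\mu_n=\frac{\|g\|^2(H_n-4)}4\,E_b\left[\frac{\mathbf 1\{\bar b\in I\}}{V_{\bar b}}\right]+o_p(1).$$
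By Chebyshev's inequality, $|\bar b-p_0|\le n^{-1/2}$ with probability at least $3/4$. On that event $V_{\bar b}\le C+\|g\|^2$. By (25) and R2, both $\|g\|^2$ and $\|g\|^{-2}$ are $O_p(1)$. Hence $1/\mu_n=O_p(1)$, and $\mu_n$ has the sign of $H_n-4$ with probability tending to one. The conditional variance of $S^*$ is $O_p(1)$ by Lemma 1(i), so $\mathcal Q_M=\sqrt{M/2}\,\mu_n+O_p(1)$. Since $M\to\infty$, (9) follows. ∎

**Lemma 3.** *Suppose that A2 and Condition P hold. Under $H_0$, Assumptions R hold and $W_n=O_p(1)$. Under (11), Assumptions R hold and $\hat\sigma_1^2W_n=\ell_n^2\boldsymbol\delta^\top\boldsymbol\Sigma_n\boldsymbol\delta+O_p(\ell_n)$.*

PROOF. Under $H_0$, each vector $u-\hat u_i$ is the projection of $u$ on a subspace of the span of the regressors. By Condition P it has norm $O_p(1)$, and so its coordinates are $\boldsymbol c_i^\top\boldsymbol x_{n,t}$ with $\boldsymbol c_i=O_p(1)$. This gives R1 and $W_n=O_p(1)$.

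Under (11), $\hat u_1$ is unchanged and $\hat u_{0t}=u_t-\bar u+\boldsymbol\beta_n^\top(\boldsymbol x_{t-1}-\bar{\boldsymbol x})$, so R1 still holds. The expansion of $W_n$ follows from $\boldsymbol K_n(\hat{\boldsymbol\beta}-\boldsymbol\beta_n)=O_p(1)$.

In both cases $f$ lies in the span of the regressors. By Condition P, the ratio $\sum f_t^2u_t^2/\sum f_t^2$ and its inverse are $O_p(1)$. By R1, replacing $u_t$ by $\tilde u_t$ changes the square root of this ratio by $o_p(1)$. The new ratio is $\hat\sigma_1^2W_n/H_n$, which proves R2. ∎

PROOF OF PROPOSITION 1. For $\kappa\ge1$, (23), (24) and the ergodic theorem give $A_n=O_p(1)$ and $n^{-1}\sum e_t^3\xrightarrow{p}\mathsf{Sk}$. They also give $\|e^3\|^2\le nA_n\max_t|e_t|^3=o_p(n^2)$. Consequently
$$n^{-1}[e^3,g]=\mathsf{Sk}\,\omega+o_p(\omega+\|g\|),\qquad n^{-2}[e^3,e^3]\xrightarrow{p}\mathsf{Sk}^2.$$
By (25) and (27), $N\mu_n=\Delta_n+o_p(1+W_n^2)$. Since $\sqrt{M/2}/N=\lambda_n(1+o(1))$ and $\Delta_n=O_p(1+W_n^2)$, Lemma 2(a) gives the result. ∎

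PROOF OF PROPOSITION 2. If $\lambda_n$ is bounded, then $M\to\infty$ forces $N\to\infty$. Parts (a) and (b) then follow from Proposition 1.

For (c), it suffices to consider subsequences on which $N\to\infty$ or $N=O(1)$. Proposition 1 settles the first case. For the second, note that whenever $\theta\to0$,
$$\Delta_n=\frac{\varrho^2W_n^2}{H_n}(H_n-4)+o_p(1),\tag{28}$$
where $W_n^2/H_n$ and its inverse are $O_p(1)$. Thus $1/\Delta_n=O_p(1)$ if and only if $1/(H_n-4)=O_p(1)$. In that event $\Delta_n$ and $H_n-4$ have the same sign with probability tending to one. Lemma 2(b) completes the proof. ∎

PROOF OF PROPOSITION 3. Condition P holds under $P_\phi$. The central limit theorem and the ergodic theorem give
$$W_n\xrightarrow{d}W\sim\frac{1+\phi^2}{1-\phi^2}\,\chi^2(1),\qquad H_n/W_n\xrightarrow{p}1.$$
Choose a subsequence on which $\lambda_n\to\lambda\in(0,\infty]$ and $\theta$ converges. Along it $\Delta_n\xrightarrow{d}\Delta$, the quadratic in (10) evaluated at $W$. The law of $\Delta$ is continuous.

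By Proposition 2, $P_\phi(\mathcal Q_M>z)$ converges to $E\,\Phi(\lambda\Delta-z)$ if $\lambda<\infty$, and to $P(\Delta>0)$ if $\lambda=\infty$. In the first case the limit law of $\mathcal Q_M$ has variance $1+\lambda^2\mathrm{Var}(\Delta)>1$. In the second case the limiting probability does not depend on $z$. Neither is compatible with a standard normal limit. As $\phi\to1$ we have $\Delta\xrightarrow{p}\infty$, and both limiting probabilities tend to one. ∎

PROOF OF PROPOSITION 4. By R2, both $W_n$ and $1/W_n$ are $O_p(1)$. Case (i) is Lemma 2(b), and case (ii) follows from Proposition 2(c) and (28).

When $r=1$, we have $t_n^2=(\sum f_t^2)^2/\sum f_t^2\hat u_{1t}^2$. The ratio $\sum f_t^2\tilde u_t^2/\sum f_t^2$ is bounded away from zero in probability by R2, and $\max_t|\tilde u_t-\hat u_{1t}|=o_p(1)$ by R1. Hence $t_n^2/H_n\xrightarrow{p}1$. The last claim follows because the limit of $H_n$ has no atom at $4$. ∎

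PROOF OF PROPOSITION 5. As before, $\lambda_n\to0$ implies $N\to\infty$.

(a) Here $W_n^2=O_p(N/\sqrt M)=o_p(N)$, so Proposition 1 applies. By R2, $\Delta_n=\varrho^2W_n^2+O_p(1+W_n)$. The claim follows because $\lambda_n(1+W_n)=o_p(1)$.

(b) Now $W_n$, $H_n$, $\omega$ and $\|g\|$ all diverge in probability. Uniformly in $q\in I$, (24) and (26) give
$$\|h\|^2=4m^2/H_n,\qquad\Gamma^2=O_p(1/n),\qquad nm^2\xrightarrow{p}\infty.$$
Lemma 1(iii) therefore yields $E_b[S^*\mid\bar b=q]-1=m^2(1+o_p(1))$, uniformly in $q\in I$.

Let $m_0^2=\omega^2/(N+\|g\|^2)$. On the event $\mathcal E$ of Lemma 2, $m^2/m_0^2\to1$ uniformly. For all $q\in I$ we have $m^2\le(1+N)m_0^2$ once $\|g\|\ge1$. Since $P_b(\mathcal E^c)\le2e^{-2\sqrt N}$, it follows that $\mu_n=m_0^2(1+o_p(1))$. By Lemma 1(i), the conditional variance of $S^*$ is likewise $O_p(1+m_0^4)$. Hence
$$\mathcal Q_M=\sqrt{M/2}\,m_0^2(1+o_p(1))+O_p(1+m_0^2).$$
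This diverges, because $M\to\infty$ and $2\sqrt M\,m_0^2\ge\min\{\sqrt M\,\omega^2/N,\ \sqrt M\,H_n/4\}\xrightarrow{p}\infty$. ∎

PROOF OF COROLLARY 1. The matrix $\boldsymbol\Sigma_n$ is a Schur complement in $\sum\boldsymbol x_{n,t}\boldsymbol x_{n,t}^\top$, so it and its inverse are $O_p(1)$. If $L<\infty$, Lemma 3 gives
$$\varrho^2\lambda_nW_n^2=L(\boldsymbol\delta^\top\boldsymbol\Sigma_n\boldsymbol\delta)^2/\sigma_\eta^2+o_p(1).$$
If $L=\infty$, it gives $\lambda_nW_n^2\xrightarrow{p}\infty$. Now apply Proposition 5. ∎

PROOF OF COROLLARY 2. Gaussian moment calculations give
$$Ex_t^2\sim\frac{n^\alpha}{2c},\qquad\mathrm{Var}\Big(\sum x_{t-1}^2\Big)=O(n^{1+3\alpha}),\qquad\bar x=O_p(n^{\alpha-1/2}).$$
Thus $n^{-1-\alpha}\sum(x_{t-1}-\bar x)^2\xrightarrow{p}1/(2c)$. The sum $\sum x_{t-1}u_t$ equals $\psi\sum v_{t-1}^2$ plus two martingales of order $O_p(n^{(1+\alpha)/2})$, and $n\bar x\bar u=O_p(n^\alpha)$. Hence
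$$n^\alpha\hat\beta\xrightarrow{p}2c\psi,\qquad n^{\alpha-1}W_n\xrightarrow{p}2c\psi^2/(1+\psi^2).$$

Since $\max_t|x_t|=O_p(\sqrt{n^\alpha\log n})$, R1 holds. The variables $x_{t-3}^2(u_t^2-\sigma_u^2)$ have mean zero and are uncorrelated beyond lag one, so their sum is $O_p(n^{1/2+\alpha})$. Also $E[(x_{t-1}-x_{t-3})^2(1+u_t^2)]=O(1)$ and $\bar x^2=o_p(n^\alpha)$. It follows that $\sum f_t^2u_t^2/\sum f_t^2\xrightarrow{p}\sigma_u^2$, and R2 follows as in Lemma 3. Finally, $\lambda_n\to0$ and $\lambda_nW_n^2$ is of exact order $n^{1+\zeta/2-2\alpha}$. Proposition 5 gives both claims. ∎

PROOF OF PROPOSITION 6. In both parts $W_n=O_p(1)$ and $N\asymp n$, so Lemma 2(a) applies. We use the bounds
$$n^{-1}|[e^3,g]|\le2A_n\|g\|_*=O_p(A_n),\qquad n^{-2}|[e^3,e^3]|\le A_n^2.$$

(a) By (24),
$$A_n\le\max_t|e_t|^{1-\kappa}\,n^{-1}\sum|e_t|^{2+\kappa}=o_p\big(n^{(1-\kappa)/(2+\kappa)}\big).$$
Then (27) gives $\mu_n=O_p((1+A_n^2)/n)=o_p(n^{-\zeta_\kappa/2})$. Hence $\sqrt M\mu_n\xrightarrow{p}0$.

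(b) Choose $\tau\in(2+\kappa,3)$ with $6(\tau-2)/\tau<\zeta$. Let $u_t$ be i.i.d. and symmetric, with $P(u_t^2>y)=y^{-\tau}$ for $y\ge1$. Let the predictor be an independent i.i.d. $\mathcal N(0,1)$ sequence. Then A2 and Condition P hold, and so do Assumptions R.

The variable $|\eta_t|^3$ has a Pareto-type tail of index $\tau/3<1$, so $\sum|\eta_t|^3=O_p(n^{3/\tau})$. For each $y>0$, the number of $\eta_t$ that exceed $yn^{1/\tau}$ is asymptotically Poisson with mean $y^{-\tau}$. The two largest $\eta_t$ are therefore positive and of exact order $n^{1/\tau}$ in probability. By (23), the same is true of the two largest coordinates $e_{(1)},e_{(2)}$ of $e$, and $A_n=O_p(n^{3/\tau-1})$.

Every $e_t$ is at least $-\hat\sigma_1^2/\hat\sigma_\eta$. Hence
$$[e^3,e^3]\ge2e_{(1)}^3e_{(2)}^3-O_p(n^2A_n).$$
Since $\tau<3$, it follows that $n^{-2}[e^3,e^3]$ is positive with probability tending to one, and of exact order $n^{6/\tau-2}\to\infty$. This term dominates all others in (27), including the remainder. Thus $\sqrt M\mu_n$ is positive and of exact order $n^{\zeta/2-3(\tau-2)/\tau}$, which diverges. ∎

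PROOF OF REMARKS 3 AND 5. For large $n$, the capped statistic $\min(\mathcal S_n,n)$ equals $S^*$ outside an event of conditional probability $O(n^{-j})$ for every $j$. Its conditional moments therefore differ from those of $S^*$ by less than any power of $1/n$, and it can replace $S^*$ in all the arguments above. The union bound over draws, which was the only use of $\log M=O(\log n)$, is then unnecessary. The fully averaged test rejects exactly when the corresponding $\mu_n$ is positive. The proofs of Propositions 2(c) and 4 determine this sign, which proves Remark 3.

For Remark 5, apply Lemma 1 with $q=1/2$, $V=n\theta+\|g\|^2$, $\xi=\sqrt{\theta/V}\,e$ and $h=g/\sqrt V$. Now $\gamma=\Gamma=0$. The proof of Lemma 2(a) gives (8) and
$$N\mu_n=\omega^2-\|g\|^2+4\theta+o_p(1+W_n^2)$$
for every $\kappa>0$. ∎
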